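# Normality, Regularity and the Complexity of Learning Faithful Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the choice of score affects Bayesian network structure learning (BNSL) when the examples come from a faithful network with bounded degree, bounded alphabets and no hidden variables, whose local dependencies are bounded away from zero. Zero probabilities are allowed. Suzuki and Kawahara (2017) hypothesized that regular scores surpass the BDeu in both efficiency and correctness, and asked whether quotient and conditional scores differ in correctness. We prove a separation in both respects. Given polynomially many examples, the quotient score based on Jeffreys' prior, restricted to tables of at most $n/\log n$ cells, is with high probability maximized by the true equivalence class, which is found in polynomial time. On the same class of networks, maximizing the BDeu is NP-hard under randomized reductions, and its maximizer can have linearly many false edges however large the sample is. The negative result holds for every conditional Dirichlet score whose weight per cell is a bounded function of the table size. This includes K2 and the conditional score based on Jeffreys' prior, so regularity without normality is not enough.

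## 1 INTRODUCTION

We consider selecting a directed acyclic graph (DAG) on $p$ discrete variables by maximizing a score computed from $n$ examples. A score is *normal* if Markov equivalent DAGs receive the same value. It is *regular* if it never rewards further parents for a variable that its present parents already determine in the data. The BDeu (Heckerman et al., 1995) is normal but not regular (Suzuki, 2017). The conditional score based on Jeffreys' prior is regular but not normal.

Suzuki and Kawahara (2017) showed that the quotient score based on Jeffreys' prior has both properties, and gave a pruning rule for it. From experiments they formed the hypothesis that regular scores are better in computation as well as in correctness. They closed by asking whether correctness gives a reason to choose between the quotient and conditional scores.

A comparison of pruning rules cannot settle the hypothesis, because a better algorithm for the BDeu might exist. The classical hardness results do not settle it either. Chickering (1996) encodes a hard instance in the prior. Chickering et al. (2003) prove that large-sample learning is NP-hard for all consistent scores alike, using distributions with hidden variables.

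When the distribution is faithful to a sparse DAG, large-sample learning is regarded as easy. Independence tests recover the structure (Spirtes et al., 1993), and so does greedy search with a consistent score (Chickering and Meek, 2015). However, the usual proof that a Bayesian score is consistent assumes a fixed, strictly positive distribution.

In this paper, we allow zeros in the tables, as logical constraints require, and find that the scores separate (Table 1).

Table 1: BNSL on faithful networks with bounded degree, bounded alphabets and constant margin (Definition 1). Tables are limited to $n/\log n$ cells for the quotient score. The negative entries are worst cases over the networks, and hold with or without this limit.

| Score | Normal | Regular | Maximizer | Finding it with high probability |
|---|---|---|---|---|
| BDeu | yes | no | $\Omega(p)$ false edges | NP-hard |
| Conditional Jeffreys' | no | yes | $\Omega(p)$ false edges | NP-hard |
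| Quotient Jeffreys', MDL | yes | yes | true class | polynomial time |

Our main result is Theorem 2. It gives the first two rows, and shows that no bounded weight depending on the table size avoids them. In these instances the true structure is easy to find, so the score itself creates the hardness. Theorem 1 gives the last row.

Anomalies of Dirichlet scores on degenerate data have been observed before. Ayers (1994) found that K2 can reverse a functional relation. Kayaalp and Cooper (2002) found that the BDeu joins two constant variables. Suzuki (2017) and Scutari (2018) analyzed its preference for redundant parents, and Section 4.3 builds on Suzuki's observation. These works compare a few small structures. We control all DAGs simultaneously, on random examples from faithful networks, and obtain a lower bound for all algorithms.

Section 2 fixes the notation and proves three lemmas. Section 3 treats the normal and regular scores. Section 4 treats the conditional scores, with two technical proofs in Appendices A and B. Section 5 gives conclusions and open problems.

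## 2 BACKGROUND

### 2.1 CONDITIONAL AND QUOTIENT SCORES

Let $V$ be a set of $p\ge2$ variables, each with between $2$ and $\bar\alpha$ values. For $X\in V$ and $S\subseteq V\setminus\{X\}$, let $\alpha=\alpha_X$ and $\sigma(S)$ be the numbers of values of $X$ and $S$. Let $c(s)$ and $c(x,s)$ be the counts in the examples. We write $(a)_c=a(a+1)\cdots(a+c-1)$. Logarithms are natural.

Given a function $a:\mathbb N\to(0,\infty)$, the *conditional Dirichlet score* is

$$Q^n(X|S)=\prod_s\frac{\prod_x (a)_{c(x,s)}}{(\alpha a)_{c(s)}},\qquad a=a(\alpha\sigma(S)).\tag{1}$$

The choices $a(N)=\delta/N$, $a(N)=1/2$ and $a(N)=1$ give the BDeu, the conditional Jeffreys' score and K2 (Cooper and Herskovits, 1992).

A *quotient score* has the form $Q^n(X|S)=Q^n(S\cup\{X\})/Q^n(S)$. The quotient Jeffreys' and MDL scores are given by

$$Q^n(S)=\frac{\prod_s(1/2)_{c(s)}}{(\sigma(S)/2)_n}\qquad\text{and}\qquad Q^n(S)=\hat P^n(S)\,n^{-(\sigma(S)-1)/2},$$

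respectively, where $\hat P^n$ denotes maximized likelihood.

The score of a DAG $H$ with parent sets $\pi_H(X)$ is $Q^n(H)=\prod_XQ^n(X|\pi_H(X))$. We call $\pi_H(X)\cup\{X\}$ the *family* of $X$.

Let $\mathcal C(H)$ consist of the sets $T$ with $X\in T\subseteq\pi_H(X)\cup\{X\}$ for some $X$. This is the characteristic imset of Studený et al. (2010). The variable $X$ is unique, being the last element of $T$ in a topological order. The members of sizes two and three determine the skeleton and the v-structures, and $\mathcal C(H)=\mathcal C(G)$ holds exactly when $H$ and $G$ are Markov equivalent.

If $\mu_F(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(U)$ is the Möbius transform of a set function $F$, then

$$F(S\cup\{X\})-F(S)=\sum_{T:\,X\in T\subseteq S\cup\{X\}}\mu_F(T).\tag{2}$$

### 2.2 FAITHFUL NETWORKS

The examples are drawn independently from a distribution $P$ that factorizes over a DAG $G$. Each variable has at most $d$ neighbors in $G$. Put

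$$\Delta(X,Y|S)=\max_{x,y,s}|P(x,y,s)P(s)-P(x,s)P(y,s)|.$$

The network is *faithful* if $\Delta(X,Y|S)>0$ whenever $X$ and $Y$ are d-connected given $S$ in $G$. An edge of another DAG is *false* if its ends are not adjacent in $G$.

**Definition 1** Let $K_1=10(d+1)\bar\alpha^{d+1}$. The network has *margin* $\gamma\in(0,1]$ if $\Delta(X,Y|S)\ge\gamma$ whenever $|S|\le K_1$ and $X,Y\notin S$ are adjacent or have a common child in $S$.

Every faithful network has a positive margin. The condition is a quantitative form of part of the restricted faithfulness of Ramsey et al. (2006). It requires nothing of distant pairs.

Fix a constant $K$, and fix a topological order for each DAG $H$. Call $X$ *narrow* in $H$ if $|\pi_H(X)|\le K$, and *wide* otherwise. Let $\mathcal C_K(H)$ consist of the members of $\mathcal C(H)$ whose last element is narrow.

Consider the pairs $(X,Y)$ in which $X$ is narrow and $Y\notin\pi_H(X)$ precedes $X$. We say that $H$ is

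- *refuted* if $\Delta(X,Y|\pi_H(X))\ge\gamma$ for some such pair;
- *valid* if $\pi_H(X)$ d-separates $X$ and $Y$ in $G$ for every such pair.

**Lemma 1** Suppose that $H$ is valid, or that $K=K_1$, the margin is $\gamma$ and $H$ is not refuted. If $T\in\mathcal C(G)$ and its last element in the order of $H$ is narrow, then $T\in\mathcal C_K(H)$.

Proof: Let $X$ be that element, and take $Z\in T$ with $T\setminus\{Z\}\subseteq\pi_G(Z)$. Under either hypothesis, each neighbor of $X$ in $G$ that precedes $X$ belongs to $\pi_H(X)$. This settles the case $X=Z$. Otherwise it gives $Z\in\pi_H(X)$. Each remaining $Y\in T$ then has a common child with $X$ in $\pi_H(X)$, so $Y\in\pi_H(X)$. ∎

### 2.3 TWO DEVIATION BOUNDS

Throughout, $n\ge(p/\gamma)^C$, where the large constant $C$ is chosen last. Put $\omega=n^{1/C}$, so that $\omega\ge p/\gamma$ and $\log\omega=(\log n)/C$. Constants in $O(\cdot)$ do not depend on $p$, $n$ or $C$. *With high probability* means with probability $1-O(1/\omega)$.

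Let $P^n(S)$ and $P^n(X|S)$ be the probability and conditional probability of the observed columns under $P$. Define

$$r(X|S)=\log\frac{Q^n(X|S)}{P^n(X|S)},\qquad D(H)=\log\frac{\prod_XP^n(X|\pi_H(X))}{P^n(V)}.$$

Then

$$\log\frac{Q^n(H)}{P^n(V)}=D(H)+\sum_Xr(X|\pi_H(X)).\tag{3}$$

The quantity $D(H)$ is the log likelihood ratio of $P_H=\prod_XP(X|\pi_H(X))$ against $P$, where rows of probability zero are filled arbitrarily. Thus $\mathbb E e^{D(H)}\le1$, and $D(H)=0$ if $P$ factorizes over $H$.

For a row $s$ with $P(s)>0$, let $k_s$ be the number of $x$ with $P(x,s)>0$. Summing over these rows, we count the free parameters and the zeros:

$$f(X|S)=\sum_s(k_s-1),\qquad z(X|S)=\sum_s(\alpha-k_s).$$

**Lemma 2** With high probability, for all $X$ and $S$,

$$0\le\log\frac{\hat P^n(X|S)}{P^n(X|S)}\le2f(X|S)+6(|S|+1)\log\omega.$$

Proof: Let $\hat\theta$ be the empirical law of $c$ draws from a law $\theta$ on $k$ symbols. Agrawal (2020) proves that $\mathbb E\exp\{tc\,\mathrm{KL}(\hat\theta\|\theta)\}\le(1-t)^{-(k-1)}$ for $0\le t<1$. Conditioning on the columns of $S$ and taking $t=1/2$ in each row gives

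$$\mathbb E\{\hat P^n(X|S)/P^n(X|S)\}^{1/2}\le2^{f(X|S)}.$$

By Markov's inequality, the upper bound fails with probability at most $\omega^{-3(|S|+1)}$. There are at most $p^{j+1}$ pairs $(X,S)$ with $|S|=j$, so a union bound finishes the proof. ∎

**Lemma 3** With high probability, $D(H)\le-n\gamma^2/32$ for every refuted $H$.

Proof: The relevant $\Delta$ is at least $\gamma$ under $P$ and is zero under $P_H$. Their total variation distance is therefore at least $\gamma/4$, and $\sum\sqrt{PP_H}\le(1-\gamma^2/16)^{1/2}$. Hence $\mathbb Ee^{D(H)/2}\le e^{-n\gamma^2/32}$. The bound fails with probability at most $e^{-n\gamma^2/64}$ for each of the at most $2^{p^2}$ DAGs. ∎

## 3 BNSL WITH NORMAL AND REGULAR SCORES

For the quotient Jeffreys' score, we maximize over the DAGs in which each table has at most $n/\log n$ cells. For the MDL score, we maximize over all DAGs.

**Theorem 1** For every $d$ and $\bar\alpha$ there is a constant $C$ with the following property. Suppose that the network has margin $\gamma$ and $n\ge(p/\gamma)^C$. Then, with probability $1-O(n^{-1/C})$, the maximizers of either score are exactly the DAGs Markov equivalent to $G$. An algorithm running in time $\mathrm{poly}(n)\,p^{O(d)}$ finds one with the same probability.

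Proof: Take $K=K_1$, and assume the events of Lemmas 2 and 3.

*Small sets.* Stirling's formula gives $\log(1/2)_c=c\log c-c+O(1)$ uniformly in $c\ge0$. Together with Lemma 2 and the chain rule, this shows for both scores that

$$\log Q^n(S)=\log P^n(S)-\frac{\sigma(S)-1}{2}\log n+e(S),\qquad e(S)=O(\log\omega),\tag{4}$$

when $|S|\le K+1$. The coefficient of $\log n$ does not depend on the zeros of $P$.

*Large sets.* Write $\sigma=\sigma(S)$. The quotient Jeffreys' score is

$$Q^n(X|S)=\prod_{i=0}^{n-1}\frac{i+\sigma/2}{i+\alpha\sigma/2}\cdot\prod_s\frac{\prod_x(1/2)_{c(x,s)}}{(1/2)_{c(s)}}.$$

The first factor is the pruning bound of Suzuki and Kawahara (2017). By $\log(1-t)\le-t$, its logarithm is at most $-(\sigma/2)\log\{n/(\alpha\sigma)\}$. The second factor is at most $\hat P^n(X|S)e^{O(\sigma)}$. Since $n/(\alpha\sigma)\ge\log n$ is large, Lemma 2 gives

$$r(X|S)\le-\frac\sigma4\log\frac n{\alpha\sigma}+6(|S|+1)\log\omega.$$

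We have $\sigma\log\{n/(\alpha\sigma)\}\ge|S|\log n$. If $\alpha\sigma\le\sqrt n$, this follows from $\sigma\ge2|S|$. Otherwise it follows from $\sigma\ge\sqrt n/\alpha$ and $|S|\le\log_2n$. Therefore

$$r(X|S)\le-\tfrac15|S|\log n\qquad(S\ne\emptyset).\tag{5}$$

For the MDL score, Lemma 2 gives (5) directly, for all nonempty $S$.

*Refuted DAGs.* For a refuted $H$, (3) is at most $-n\gamma^2/32+O(p\log\omega)$. For $G$ it is at least $-O(p\log n)$. So no refuted DAG is a maximizer.

*The remaining DAGs.* For $H$ not refuted, put

$$\mathcal E=\mathcal C_K(H)\setminus\mathcal C(G),\qquad\mathcal M=\mathcal C(G)\setminus\mathcal C_K(H),\qquad W=\sum_{X\text{ wide}}|\pi_H(X)|.$$

Note that $\mu_\sigma(T)=\prod_{X\in T}(\alpha_X-1)\ge1$. By Lemma 1, each member of $\mathcal M$ contains a wide variable. A variable lies in at most $d+1$ families of $G$, and the subsets of a family have total $\mu_\sigma$ at most $\bar\alpha^{d+1}$. By the choice of $K_1$,

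$$|\mathcal M|\le\sum_{T\in\mathcal M}\mu_\sigma(T)\le W/10.$$

We use (2) and (4) for the narrow variables of $H$ and for all variables of $G$. The terms indexed by $\mathcal C_K(H)\cap\mathcal C(G)$ cancel, including their errors. Using (5) for the wide variables, we obtain

$$\log\frac{Q^n(H)}{Q^n(G)}\le D(H)-\Big(\frac{|\mathcal E|}2-\frac W{20}+\frac W5\Big)\log n+O\big((|\mathcal E|+W)\log\omega\big).\tag{6}$$

It remains to bound $D(H)$. By (2), this random variable is determined by a collection of items: the sets in $\mathcal E\cup\mathcal M$, and the wide families with their child marked. Let $l$ be the total size of the items, so that $l=O(|\mathcal E|+W)$. Markov's inequality gives $\Pr\{D(H)>3l\log\omega\}\le\omega^{-3l}$.

There are at most $2p^j$ possible items of size $j$. The sum of the failure probabilities over all nonempty collections is thus at most

$$\exp\Big(\sum_{j\ge1}2p^j\omega^{-3j}\Big)-1=O(\omega^{-2}).$$

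Outside this event, and for large $C$, (6) is negative unless $\mathcal E=\emptyset$ and $W=0$. In that case $\mathcal C(H)=\mathcal C(G)$. Conversely, equivalent DAGs have the same score by (2).

*The algorithm.* We use a variant of the procedure of Spirtes et al. (1993). For $|S|\le d$, say that $S$ *separates* $X$ and $Y$ if the empirical value of $\Delta(X,Y|S)$ is below $n^{-1/4}$. By Hoeffding's inequality, all these values are within $n^{-1/3}$ of the true ones with high probability.

Then $X$ and $Y$ are adjacent exactly when no set separates them. An unshielded triple $X-Z-Y$ is a v-structure exactly when no separating set contains $Z$. In both statements, one direction is Definition 1, and the other follows by taking the parent set of the later of $X,Y$ in $G$. A DAG with this skeleton and these v-structures is found in polynomial time (Dor and Tarsi, 1992). ∎

Some limit on the tables is necessary for the quotient Jeffreys' score. Take $p>3\log_2n+1$ independent fair bits. With probability at least $1-1/n$, the examples are distinct on $V\setminus\{X\}$, and then $Q^n(X|V\setminus\{X\})\ge2^{-n}$. But $Q^n(X)$ is typically of order $2^{-n}/\sqrt n$. Csiszár and Shields (2000) found a similar effect in Markov order estimation.

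## 4 BNSL WITH CONDITIONAL SCORES

Call a DAG $H$ *$\varepsilon$-competitive* if

$$\log Q^n(H)\ge\log Q^n(H')-\varepsilon p\log n$$

for every $H'$ with in-degree at most $10$. A maximizer over any search space that contains these $H'$ is $\varepsilon$-competitive. This covers the unrestricted space and the space of Section 3.

**Theorem 2** Let $a:\mathbb N\to(0,\infty)$ be any bounded function, and use the score (1). There are constants $\bar\alpha,\gamma,\varepsilon,C>0$ for which the following hold. Let $\mathcal N$ be the class of faithful networks with $d=7$, alphabets of size at most $\bar\alpha$ and margin $\gamma$.

1. For infinitely many $p$, some network in $\mathcal N$ on $p$ variables has this property: for every $n\ge(p/\gamma)^C$, with probability $1-O(n^{-1/C})$, every $\varepsilon$-competitive DAG has at least $p/256$ false edges.
2. Fix any integer $c>C$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, for every network in $\mathcal N$, an $\varepsilon$-competitive DAG from $n=p^c$ examples with probability at least $2/3$.

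Theorem 1 applies to every network in $\mathcal N$, which gives Table 1.

### 4.1 THE PENALTY OF A CONDITIONAL SCORE

Define

$$\lambda(X|S)=\tfrac12f(X|S)+a(\alpha\sigma(S))\,z(X|S),\qquad\lambda(H)=\sum_X\lambda(X|\pi_H(X)).$$

These numbers depend on $P$ only through its support.

**Lemma 4** Let $a$ be bounded and $\eta>0$. Suppose that

- $G$ has degree at most $7$ and no directed path with more than three edges;
- no variable is almost surely a function of the others;
- all nonzero table entries are at least $\eta$, and $\sum_x\sqrt{P(x)/\alpha}\le1-\eta$ for every variable.

There is an absolute constant $K_0$ such that, for each fixed $K\ge K_0$, with high probability, for all $X$ and $S$,

$$r(X|S)=-\lambda(X|S)\log n+O(\log\omega)\qquad(|S|\le K),\tag{7}$$

$$r(X|S)\le-|S|\log n\qquad(|S|>K).\tag{8}$$

Proof: See Appendix A.

In view of (8), we give each wide variable a fixed cost $M$, and put

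$$\Lambda(H)=\sum_{X\text{ narrow}}\lambda(X|\pi_H(X))+M\cdot\#\{X:X\text{ wide}\}.$$

Let $\Gamma$ be a cubic graph with $m$ vertices and independence number $\iota(\Gamma)\ge m/4$. The next statement encodes $\Gamma$ in the zeros of a network.

**Proposition 1** Let $a$ be bounded and $\zeta>0$. There are constants $\bar\alpha,w,M>0$ and a polynomial-time construction that turns $\Gamma$ into a DAG $G$ with prescribed zeros in its tables. The DAG has $m\le p\le32m$ variables, degree at most $7$, alphabets of size at most $\bar\alpha$, and no directed path with more than three edges. Moreover:

(a) Tables with *at least* the prescribed zeros can make all variables equal to $0$. For any one d-connected triple, such tables can also make $\Delta(X,Y|S)>0$.

If the tables have *exactly* the prescribed zeros, then the following hold for some number $\lambda_0$.

(b) No variable is almost surely a function of the others.

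(c) $P$ factorizes over a DAG $H^*$ with in-degree at most $10$ and $\lambda(H^*)\le\lambda_0-w(\iota(\Gamma)-\zeta m)$.

(d) A set $I(H)$ of vertices of $\Gamma$ can be read from any DAG $H$ in polynomial time. If $K\ge10$ and $H$ is valid, then $I(H)$ is independent, $H$ has at least $|I(H)|$ false edges, and $\Lambda(H)\ge\lambda_0-w|I(H)|$.

Let $b_j=2^ja(2^j)$ be the total prior weight of a table with $2^j$ cells. We prove the proposition in two cases, according to whether the increments $b_{j+1}-b_j$ are bounded above.

### 4.2 UNBOUNDED INCREMENTS: EXPLOITING NON-NORMALITY

This case includes Jeffreys' prior and K2. Let $\bar a=\sup a$, and put

$$L=2^{j-1},\qquad\ell=\Big\lfloor\frac L{8(\bar a+1)}\Big\rfloor,\qquad w=2\ell a(4L)-\ell a(2L)=\frac{\ell}{2L}(b_{j+1}-b_j).$$

Choose $j$ so that $L\ge8$ and $w\ge2/\zeta$. Note that

$$(L-\ell-1)/2\ge L/4\ge2\ell\bar a.\tag{9}$$

**The network.** Each edge $e$ of $\Gamma$ gives a binary root $A_e$. Each vertex $i$ gives three variables:

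- a binary $B_i$, whose parents are the three $A_e$ with $e\ni i$;
- a binary $Y_i$, with parent $B_i$;
- $Z_i\in\{0,\dots,L-1\}$, with parents $B_i$ and $Y_i$.

The only prescribed zeros say that $Z_i\ge L-\ell$ is impossible when $Y_i=0$. In $G$ these $\ell$ zeros are paid for twice, once for each value of $B_i$.

**Proof of (a) and (b).** The prescribed zeros permit every network on $G$ with values in $\{0,1\}$, and some such network is faithful (Meek, 1995). This gives (a). With exactly the prescribed zeros, the support contains $\{0,1\}^V$, which gives (b).

**Proof of (c).** Put $\lambda_0=\lambda(G)$, and let $I$ be a maximum independent set. For $i\in I$, rearrange $Y_i,Z_i,B_i$ and the three roots at $i$ as follows. Make $Y_i$ a root. Give $Z_i$ the parent $Y_i$, and give $B_i$ the parents $Y_i,Z_i$. Order the three $A_e$, and give each of them $B_i$ and the preceding ones as parents.

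These blocks are disjoint and ancestral in $G$. Within a block, the three roots are independent of $(Y_i,Z_i)$ given $B_i$. Hence $P$ factorizes over the resulting DAG $H^*$.

Let $N=2(2L-\ell)$ be the support size of $(B_i,Y_i,Z_i)$. The number of free parameters in a block changes from $3+8+2+(N-4)$ to $(N-1)+2+4+8$, an increase of $4$. The cost of its zeros falls by $w$. Thus $\lambda(H^*)=\lambda_0-(w-2)\iota(\Gamma)$, which gives (c).

**Proof of (d).** Let $I(H)$ be the set of $i$ for which one of $Y_i,Z_i$ has the other as its only parent. Let $H$ be valid, and let $U_i$ be the later of $Y_i,Z_i$.

*Independence.* Suppose that $i,i'\in I(H)$ are joined by an edge $e$, with $U_i$ later than $U_{i'}$. Then $Y_{i'}$ precedes $U_i$, and the path $U_i\leftarrow B_i\leftarrow A_e\to B_{i'}\to Y_{i'}$ is open given $\pi_H(U_i)$. This contradicts validity.

*False edges.* For $i\in I(H)$, validity also forces $B_i$ and the three roots at $i$ to follow $U_i$. One of these roots receives a false edge:

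- If one is wide, it has more parents in $H$ than neighbors in $G$.
- If all are narrow and one precedes $B_i$, validity makes $U_i$ its parent.
- Otherwise the last of them has the other two as parents, by Lemma 1.

These roots are distinct for distinct $i\in I(H)$, so there are at least $|I(H)|$ false edges.

*The penalty.* Let $\mu$ be the Möbius transform of the function that assigns to $S$ its support size. The support of $P$ is a product over the blocks $\{A_e\}$, $\{B_i\}$ and $\{Y_i,Z_i\}$. So $\mu(T)$ is a product of positive factors: $L-\ell-1$ for each pair $\{Y_i,Z_i\}\subseteq T$, and $\alpha_X-1$ for each other $X\in T$. By (2),

$$\sum_{X\text{ narrow}}f(X|\pi_H(X))=\sum_{T\in\mathcal C_K(H)}\mu(T),\qquad\lambda_0=\frac12\sum_{T\in\mathcal C(G)}\mu(T)+2m\ell a(4L).$$

Choose the constant $M$ to be at least $2\ell\bar a+\frac12\sum_{T\in\mathcal C(G),\,T\ni X}\mu(T)$ for every $X$. By Lemma 1, each $T\in\mathcal C(G)$ either lies in $\mathcal C_K(H)$ or is paid for by a wide variable. We now find a further, separate contribution to $\Lambda(H)$ for each $i$.

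If $U_i$ is wide, the rest of its cost $M$ is at least $2\ell a(4L)$. If it is narrow, its parents are the other member of the pair together with some set $E$.

- If $E=\emptyset$, then $i\in I(H)$, and the zeros cost $\ell a(2L)=2\ell a(4L)-w$.
- If $E=\{B_i\}$, the zeros cost $2\ell a(4L)$.
- If $E$ contains some $X\ne B_i$, then $\{Y_i,Z_i,X\}\in\mathcal C_K(H)\setminus\mathcal C(G)$. By (9), this set contributes at least $2\ell a(4L)$.

Summing gives $\Lambda(H)\ge\lambda_0-w|I(H)|$. ∎

### 4.3 BOUNDED INCREMENTS: EXPLOITING IRREGULARITY

This case includes the BDeu with any $\delta>0$. Here $b_j=O(j)$, so the positive sequence $1.9^ja(2^j)$ tends to zero. Hence there are arbitrarily large $k$ for which its term at $j=k+4$ is smaller than all earlier terms. Fix a large such $k$, and put

$$\beta=\frac{3^4}{4^7},\qquad F=\beta2^k,\qquad\phi(t)=a(2^{k+t+1})\,2^k\{(7/4)^t-\beta\}\quad(0\le t\le3).$$

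For $t\le2$,

$$\frac{\phi(3)}{\phi(t)}\le\frac1{1-\beta}\Big(\frac{1.75}{1.9}\Big)^{3-t}<1.$$

Therefore $w:=\min_{t\le2}\phi(t)-\phi(3)$ is positive. Also $\phi(0)=O(k)=o(F)$, where $o(\cdot)$ refers to large $k$.

**The network.** Each vertex $i$ of $\Gamma$ gives four binary leaves: $X_i^-$, $X_i^+$ and two auxiliary leaves. We assign *helpers* to the leaves.

- The helpers of $X_i^-$ are the three $X_{i'}^+$ with $i'$ adjacent to $i$.
- The helpers of $X_i^+$ are $X_i^-$ and the two auxiliary leaves of $i$.
- Auxiliary leaves have no helpers.

No two leaves help each other, and no leaf helps more than three others.

In $G$, each leaf has seven parents, all of them roots: three *in-roots* and four *out-roots*. When $X'$ helps $X$, one out-root of $X'$ is identified with one in-root of $X$, with different roots used for different pairs. There are no other identifications. Each leaf thus has an unshared out-root, one of which we call its *switch*.

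A switch has $2^{k-6\lfloor k/7\rfloor}$ values, and every other root has $2^{\lfloor k/7\rfloor}$ values. So each leaf has $2^k$ parent states. A quarter of the values of each root are *stars*, one further value is $1$, and the rest, including $0$, are *neutral*. Roots have no prescribed zeros. A leaf obeys the first applicable rule:

1. If some out-root is a star, the leaf is $0$.
2. If all in-roots are stars, both values of the leaf are possible.
3. Otherwise, the leaf is the parity of the number of its parents equal to $1$.

Rule 2 applies in exactly $F$ parent states. A helper carries no further information about a leaf, but it is forced to be $0$ whenever that leaf is random. Adding it as a parent therefore creates no free parameter.

**Proof of (a) and (b).** If all roots are $0$, so are all leaves.

Given a d-connected triple $(X,Y,S)$, take a shortest open path. It alternates between roots and leaves. Its interior roots are outside $S$ and its interior leaves are in $S$. It has no chord, since a chord would give a shorter open path.

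Make the roots on the path uniform on $\{0,1\}$. Set the switches of the leaves off the path to a star, and all remaining roots to $0$. Every variable off the path is then constant. Given that the interior leaves are $0$, the variables $X$ and $Y$ are equal and uniform. This proves (a).

The neutral values of a root are interchangeable, and a leaf is undetermined under rule 2. This proves (b).

**The cost of helpers.** Suppose that the parents of a leaf are its seven roots and $t$ of its helpers. Fix the values of the seven roots. A helper is $0$ if the shared root is a star. The other helpers can take any combination of values, as we see by varying their switches while keeping the remaining roots neutral.

So there are $2^k(7/4)^t$ possible rows. Exactly $F$ of them have a free parameter, and each of the others has one zero. The table has $2^{k+t+1}$ cells, and the penalty is

$$F/2+\phi(t).\tag{10}$$

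Call a leaf *full* if it has this parent set with $t=3$. Let $\lambda_*$ be the sum of $(\alpha_R-1)/2$ over the roots $R$, of $F/2+\phi(0)$ over the auxiliary leaves, and of $F/2+\phi(3)$ over the other leaves. Put $\lambda_0=\lambda_*+wm$.

**Proof of (c).** Let $I$ be a maximum independent set. Add edges to $G$ so that every $X_i^-$ is full, and so that $X_i^+$ is full for $i\in I$. For $i\notin I$, give $X_i^+$ the number $t\le2$ of auxiliary helpers that minimizes $\phi(t)$.

The result is acyclic. A topological order lists the roots, the auxiliary leaves, $X_i^+$ for $i\notin I$, $X_i^-$ for $i\in I$, $X_i^+$ for $i\in I$, and finally $X_i^-$ for $i\notin I$. It contains $G$, and its penalty is $\lambda_*+w(m-|I|)=\lambda_0-w\iota(\Gamma)$.

**Proof of (d).** Let $I(H)$ be the set of $i$ for which $X_i^-$ and $X_i^+$ are both full. Adjacent $i,i'\in I(H)$ would give the cycle $X_i^-\to X_i^+\to X_{i'}^-\to X_{i'}^+\to X_i^-$. So $I(H)$ is independent. Each $i\in I(H)$ supplies the false edge $X_i^-\to X_i^+$.

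Let $H$ be valid. We need three estimates.

*(i) A narrow root $R$ of $G$ costs at least $(\alpha_R-1)/2$.* This is clear if it has no parents in $H$. Otherwise, any one of its parents can take two different values while $R$ is neutral. There are then two rows in which all $3\alpha_R/4-1$ neutral values are possible, so $f\ge2(3\alpha_R/4-2)\ge\alpha_R-1$.

*(ii) A narrow root $R$ that comes last in the $G$-family of a leaf costs at least $13F$.* By Lemma 1, its parents include the other six roots of that family. Give these six any neutral values, and set all other variables except $R$ to $0$. Every neutral value of $R$ is then possible. Hence $f\ge(1-o(1))(3/4)^72^k=(27-o(1))F$.

*(iii) A narrow leaf $X$ that comes last in its $G$-family either has a parent set as in (10), or costs at least $F/2+\phi(0)$.* By Lemma 1, its parents include its seven roots. Suppose that it has another parent $Y$ that is not a helper. Fix any of the $F$ states of rule 2. Then $Y$ has at least two possible values. This is clear if $Y$ is a root. If $Y$ is a leaf, none of its parents has been set to a star, and we can vary its switch while keeping the remaining roots neutral. Hence $f\ge2F$, and the cost is at least $F\ge F/2+\phi(0)$.

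For each leaf not covered by (iii), the last member of its $G$-family is wide or is a root. Charge $F/2+\phi(0)$ to that member. Each variable is charged at most twice. Take $M=13F$. By (ii), a charged variable costs at least $13F$. This covers both charges and, for a root, its own share $(\alpha_R-1)/2=o(F)$. Uncharged roots cover their share by (i), or by $M$ if they are wide.

After this redistribution, every variable pays at least its share of $\lambda_*$, and each $X_i^\pm$ that is not full pays at least $w$ more. Thus

$$\Lambda(H)\ge\lambda_*+w(m-|I(H)|)=\lambda_0-w|I(H)|.$$

This completes the proof of Proposition 1. ∎

### 4.4 PROOF OF THEOREM 2

We first need numerical values for the tables.

**Lemma 5** For the construction of Proposition 1 and each fixed $K$, there are $\eta,\gamma>0$, independent of $\Gamma$, with the following property. In polynomial time one can choose tables with dyadic entries and exactly the prescribed zeros. Arbitrarily close to them are tables with the same zeros whose network is faithful, satisfies the hypotheses of Lemma 4, and has $\Delta(X,Y|S)\ge\gamma$ for all d-connected triples with $|S|\le K$.

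Proof: See Appendix B.

Maximum independent set is APX-hard on cubic graphs (Alimonti and Kann, 2000). So there is $\zeta\in(0,1/16]$ for which finding an independent set of size at least $(1-8\zeta)\iota(\Gamma)$ is NP-hard.

Apply Proposition 1 with this $\zeta$, and take an integer $K\ge\max\{10,K_0,K_1,2M\}$. Let $P_0$ be the dyadic network of Lemma 5, and let $P$ be a nearby faithful one. Then $P\in\mathcal N$, and every DAG that is not refuted is valid.

Write $|H|$ for the number of edges of $H$. We have

$$\sum_H\omega^{-3(|H|+1)}\le\omega^{-3}(1+\omega^{-3})^{p^2}=O(\omega^{-3}).$$

By Markov's inequality, with high probability $D(H)\le3(|H|+1)\log\omega$ for all $H$. Assume this event and those of Lemmas 3 and 4.

Since $D(H^*)=0$, equations (3) and (7) give

$$\log\frac{Q^n(H^*)}{P^n(V)}=-\lambda(H^*)\log n+O(p\log\omega)\ge-O(p\log n).$$

For a refuted $H$, the corresponding quantity is at most $-n\gamma^2/32+O(p\log\omega)$. So for $\varepsilon\le1$, every $\varepsilon$-competitive $H$ is valid.

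Let $W$ be the number of edges entering the wide variables of such an $H$. Then $|H|\le Kp+W$, and $W/2$ is at least $M$ times the number of wide variables. By (3), (7) and (8),

$$\log\frac{Q^n(H)}{P^n(V)}\le-\Lambda(H)\log n+O(p\log\omega).$$

It follows that

$$\Lambda(H)\le\lambda(H^*)+\varepsilon p+O(p/C)\le\lambda(H^*)+w\zeta m,$$

when $\varepsilon$ is small and $C$ is large. Parts (c) and (d) of Proposition 1 now give

$$|I(H)|\ge\iota(\Gamma)-2\zeta m\ge(1-8\zeta)\iota(\Gamma).\tag{11}$$

In particular, $H$ has at least $m/8\ge p/256$ false edges. This proves part 1.

For part 2, suppose that such an algorithm exists. Given $\Gamma$, draw $p^c$ examples from $P_0$, run the algorithm, and output $I(H)$. This takes polynomial time and never evaluates the function $a$.

For the analysis, choose $P$ so close to $P_0$ that the two laws of the sample are within $0.01$ in total variation. For large $m$, the output is then an independent set satisfying (11) with probability at least $1/2$. Independence can be checked and the run can be repeated, so $\mathrm{NP}=\mathrm{RP}$. ∎

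Part 2 does not need exact zeros. Mix every row of $P$ with the uniform law, with weight $1/(100np)$, and then perturb the tables slightly to make them faithful (Meek, 1995). The law of the sample moves by at most $0.02$, and the margin stays above $\gamma/2$. So the hardness also holds for strictly positive faithful networks whose entries are at least $1/\mathrm{poly}(p)$.

## 5 CONCLUDING REMARKS

We compared scores on faithful networks with bounded degree, bounded alphabets and constant margin. The MDL score and the quotient Jeffreys' score, the latter with a limit on table size, select the true structure and can be maximized in polynomial time with high probability. Every conditional Dirichlet score with a bounded weight depending on the table size fails to do the first and, unless $\mathrm{NP}=\mathrm{RP}$, also the second.

On this class, the hypothesis of Suzuki and Kawahara (2017) therefore holds for their quotient score against the BDeu, and no improved pruning rule can close the gap unless $\mathrm{NP}=\mathrm{RP}$. Regularity alone does not account for the advantage, because the conditional Jeffreys' score fails as well. This also answers their closing question: quotient and conditional scores differ in correctness, even as $n\to\infty$.

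Three questions remain. Our alphabets have constant size depending on the score, and we do not know whether binary variables suffice. We do not know whether Theorem 2 extends to all priors that are independent across variables. Finally, the algorithm of Theorem 1 succeeds with high probability but does not certify optimality on the given data, as branch and bound does. A certifying algorithm with a comparable guarantee would be useful.

## APPENDIX A: PROOF OF LEMMA 4

Each variable has at most $D_0=400$ ancestors and at most $D_0$ descendants, counting itself. We use two consequences.

First, a possible state of a set $T$ has probability at least $\eta^{D_0|T|}$, because it extends to a possible state of the ancestors of $T$.

Second, $X$ and its Markov blanket form a set of at most $50$ variables. We can greedily choose $h\ge|S|/D_0^2-50$ members of $S$ whose ancestor sets are disjoint from each other and from the ancestors of that set. These members are nonconstant, mutually independent, and jointly independent of $X$ and its blanket.

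Since $X$ is not a function of the other variables, some possible state of its blanket leaves $X$ undetermined. This state is compatible with each of the at least $2^h$ possible states of the chosen members. So $f(X|S)\ge2^h$. For a suitable absolute constant $K_0$ and some $c_0=c_0(\eta)>0$, we get

$$f(X|S)\ge10|S|,\qquad\max_sP(s)\le e^{-c_0|S|}\qquad(|S|>K_0).\tag{12}$$

Choose $\xi>0$ so that all possible states of at most $\xi\log n+1$ variables have probability at least $n^{-1/5}$ when $n$ is large. For large $C$ we have $K\le\xi\log n$.

*Sets with $|S|\le\xi\log n$.* There are at most $(\bar\alpha+1)^p$ states of subsets of $V$. By Chernoff's inequality, with high probability every possible cell $(x,s)$ of these sets has a count within a factor of two of its mean. In particular, these counts are at least $n^{3/4}$.

Consider a row with $k$ possible values, with counts $c_1,\dots,c_k$ and total $c$. By Stirling's formula, the logarithm of the ratio of its factor in (1) to its maximized likelihood is

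$$\log\frac{\Gamma(\alpha a)}{\Gamma(a)^k}+\Big(a-\frac12\Big)\sum_{x=1}^k\log c_x-\Big(\alpha a-\frac12\Big)\log c+O(1),\tag{13}$$

uniformly over the bounded range of $a$. Here $\Gamma(\cdot)$ is the Gamma function.

If $|S|\le K$, the counts are of order $n$ and only finitely many weights occur. Then (13) equals $-\{(k-1)/2+a(\alpha-k)\}\log n+O(1)$, and Lemma 2 gives (7).

In general, the first term of (13) is bounded above, and the remaining terms proportional to $a$ have a nonpositive sum. For $k\ge2$, (13) is therefore at most

$$\Big(\frac12-\frac{3k}8\Big)\log n+O(1)\le-\frac{k-1}4\log n+O(1).$$

For $k=1$ the ratio is at most one. Writing $f=f(X|S)$, Lemma 2 gives

$$r(X|S)\le-\frac f4\log n+O(f)+6(|S|+1)\log\omega.$$

By (12), this implies (8) for $K<|S|\le\xi\log n$.

*Sets with $|S|>\xi\log n$.* By (12), every row has probability at most $n^{-\xi'}$ for a constant $\xi'\in(0,1]$. Put $\rho_s=\sum_x\sqrt{P(x|s)/\alpha}\le1$.

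Given the columns of $S$, the expectation of $e^{r(X|S)/2}$ is a product over the occupied rows. Each factor is the Bhattacharyya coefficient between the true law of the symbols in that row and their Dirichlet mixture. This coefficient does not decrease when we keep only the first symbol, which is uniform under the mixture. Hence

$$\mathbb Ee^{r(X|S)/2}\le\mathbb E\prod_{s\text{ occupied}}\rho_s.$$

By concavity, $\sum_sP(s)\rho_s\le1-\eta$. So the rows with $\rho_s\le1-\eta/2$ have total probability at least $\eta/2$. Each of the first $J=\lfloor\eta n^{\xi'}/4\rfloor$ examples falls in a previously unoccupied row of this kind with conditional probability at least $\eta/4$. Thus

$$\Pr\{r(X|S)>-p\log n\}\le n^{p/2}(1-\eta^2/8)^J.$$

Since $n^{\xi'}=\omega^{C\xi'}$, the sum over the at most $p2^p$ pairs $(X,S)$ is $O(1/\omega)$ for large $C$. This proves (8). ∎

## APPENDIX B: PROOF OF LEMMA 5

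The tables with at least the prescribed zeros form a product of simplices. Its relative interior consists of the tables with exactly those zeros. For a d-connected triple, consider the polynomial

$$q_{X,Y,S}=\sum_{x,y,s}\{P(x,y,s)P(s)-P(x,s)P(y,s)\}^2.$$

For a variable, consider $q_X=P(X=0)-1/\alpha$. By Proposition 1(a), none of these polynomials vanishes identically on the product of simplices. In particular, the faithful tables are dense in it.

Let $|S|\le K$. The ancestors of $\{X,Y\}\cup S$ form a subgraph with at most $R=D_0(K+2)$ variables. Its connected components are independent, and one of them contains an open path from $X$ to $Y$. Let $S'$ be the part of $S$ in that component. Then $(X,Y,S')$ is d-connected, and $q_{X,Y,S}\ne0$ exactly when $q_{X,Y,S'}\ne0$.

Color the variables greedily with a bounded number of colors, so that any two within distance $R$ differ. Refine the colors by the shape and zero pattern of the table, and use one table for each color. In a connected subgraph with at most $R$ variables, all colors differ. So each $q_{X,Y,S'}$ and each $q_X$ remains a nonzero polynomial in the tables of the colors.

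Over all graphs $\Gamma$, only finitely many such polynomials occur. Fix an interior point with dyadic entries at which none vanishes. With these tables, the nonzero entries, the marginal laws, and the numbers $\Delta(X,Y|S)$ for d-connected triples with $|S|\le K$ take finitely many values over all $\Gamma$. The marginal laws are nonuniform, and the other quantities are positive.

The required bounds therefore hold strictly for some $\eta,\gamma>0$. They persist under small perturbations, and the density of the faithful tables completes the proof. ∎
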